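\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\SPLKw}{\ensuremath{\mathbb{PLKW}}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\Ec}{\mathsf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ax}[1]{\mathtt{#1}}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Knowing Whether over Lemmon--Scott Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Wang and van Ditmarsch gave finite axiomatizations of the logic of knowing whether over seven frame classes. We determine how far this extends across the Lemmon--Scott family. Consider the frames that satisfy the condition corresponding to one axiom $\Diamond^k\Box^lp\to\Box^m\Diamond^np$, together with any selection of reflexivity, symmetry, transitivity and Euclideanness. If the selection includes reflexivity, symmetry or Euclideanness, the logic is always finitely axiomatizable. If it is transitivity alone, this holds iff $klmn=0$. If it is empty, this holds iff, up to exchanging $(k,l)$ with $(m,n)$, either $l+n\le1$, or $k=0$ and $l=m+n$, or $(k,l,m,n)$ is $(0,2,1,0)$ or $(0,1,1,1)$. In the positive cases we give explicit strongly complete systems for finitely many agents, each with its own frame class. In the negative cases there is no axiomatization in finitely many variables, even with additional rules that preserve validity on each model of the class.
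\end{abstract}

\section{Introduction}

The paper `Knowing whether' by Fan, Wang and van Ditmarsch \cite{FWD13} studies a language whose only modalities say that an agent knows the truth value of a formula. Its main result is a list of finite complete axiomatizations, for the frame classes $\mathcal K$, $\mathcal T$, $4$, $5$, $45$, $\mathcal S4$ and $\mathcal S5$. The axioms have to be found one by one, because the language does not define reflexivity, transitivity or Euclideanness. For knowing \emph{that}, a single theorem of Lemmon and Scott \cite{LS77} covers all these classes and infinitely many more: each axiom $\Diamond^k\Box^lp\to\Box^m\Diamond^np$ is complete for a simple frame condition. In this paper we ask what the corresponding theorem is for knowing whether.

The operator has a longer history under the name \emph{non-contingency}. Montgomery and Routley \cite{MR66} studied it over reflexive frames. Humberstone \cite{Hum95}, Kuhn \cite{Kuh95} and Zolin \cite{Zol99} obtained axiomatizations without reflexivity, and symmetric frames were treated in \cite{FWD14,FWD15,Fan19}. Recently Sierra Miranda, Wang and Zenger \cite{SWZ26} gave labelled sequent calculi for an infinite family of universal frame conditions. These calculi mention worlds and the accessibility relation explicitly, so they leave open which classes have finite axiomatizations in the language of knowing whether itself.

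We answer this question for every class given by one Lemmon--Scott condition and any selection of reflexivity, symmetry, transitivity and Euclideanness (Theorem~\ref{main}). The boundary is irregular. The condition $R^m\subseteq R$ has a finitely axiomatizable logic for every $m$, and so has density, $R\subseteq R^2$. But $R\subseteq R^3$ and $R^3\subseteq R^2$ do not, and neither does confluence, even on transitive frames.

Both halves of the classification come from one fact. If an agent knows whether $\phi$ for every $\phi$, the language says nothing about \emph{which} world she considers possible. In the positive cases we can supply this hidden successor in a uniform way. In the negative cases we build frames that violate the condition, but in which any valuation of a few variables hides enough edges to let us repair the violation.

\medskip

Section~\ref{sec.logic} fixes the logic and states the classification. Section~\ref{sec.covers} reduces completeness to a problem about one agent at a time. Section~\ref{sec.ax} gives the finite axiomatizations, and Section~\ref{sec.neg} proves that the remaining classes have none. Section~\ref{sec.lit} relates the results and methods to earlier work.

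\section{Syntax, semantics and frame classes}\label{sec.logic}

\begin{definition}[Language and semantics]
Fix a countably infinite set of variables $p$ and a finite non-empty set of agents $i$. Formulas are given by
\[\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kw_i\phi .\]
A \emph{frame} is a non-empty set of worlds with a binary relation $R_i$ for each agent, and a \emph{model} is a frame with a valuation. The formula $\Kw_i\phi$ is true at $s$ iff all $R_i$-successors of $s$ agree on the truth value of $\phi$. We write $\nabla_i\phi$ for $\neg\Kw_i\phi$.
\end{definition}

We omit the index when one agent is under discussion. We say that $s$ \emph{sees} $t$ if $sRt$. The set of worlds reached from $s$ in exactly $j$ steps is $R^j(s)$, with $R^0(s)=\{s\}$. The ordinary modalities $\Box$ and $\Diamond$ are used in arguments about models, but they are not part of the language.

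\begin{definition}[Proof system \SPLKw\ \cite{FWD13}]
The axioms of \SPLKw\ are the tautologies and
\[\begin{array}{l}
\Kw_i(\chi\to\phi)\land\Kw_i(\neg\chi\to\phi)\to\Kw_i\phi,\\
\Kw_i\phi\to\Kw_i(\phi\to\psi)\lor\Kw_i(\neg\phi\to\chi),\\
\Kw_i\phi\lra\Kw_i\neg\phi.
\end{array}\]
Its rules are modus ponens, from $\phi$ infer $\Kw_i\phi$, and from $\phi\lra\psi$ infer $\Kw_i\phi\lra\Kw_i\psi$.
\end{definition}

We use the following result of \cite[Section 4]{FWD13} without further comment: \emph{a formula is derivable in \SPLKw\ iff it is valid on all frames}.

\begin{definition}[Lemmon--Scott conditions]
Let $k,l,m,n\ge0$. The condition $\G(k,l,m,n)$ \emph{holds at} $x$ if
\[R^l(y)\cap R^n(z)\neq\emptyset\quad\text{for all }y\in R^k(x)\text{ and }z\in R^m(x).\]
A relation satisfies the condition if it holds at every world. The \emph{mirror image} $\G(m,n,k,l)$ is the same condition. We abbreviate $\G(k,1,m,0)$, whose conclusion is $yRz$, by $\Pc(k,m)$, and $\G(k,0,m,0)$, whose conclusion is $y=z$, by $\Ec(k,m)$.
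\end{definition}

Reflexivity ($\mathcal T$), symmetry ($\mathcal B$), transitivity ($4$) and Euclideanness ($5$) are $\Pc(0,0)$, $\Pc(1,0)$, $\Pc(0,2)$ and $\Pc(1,1)$. Seriality is $\G(0,1,0,1)$, density is $\G(0,2,1,0)$, and confluence is $\G(1,1,1,1)$. An identity relation satisfies all Lemmon--Scott conditions, and all of them are preserved by disjoint unions.

\begin{definition}[Tame classes]\label{tame}
For $\Sigma\subseteq\{\mathcal T,\mathcal B,4,5\}$, let $\C(\Sigma;k,l,m,n)$ be the class of one-relation frames that have the properties in $\Sigma$ and satisfy $\G(k,l,m,n)$. We call it \emph{tame} in the following cases.
\begin{enumerate}
\item $\Sigma$ contains $\mathcal T$, $\mathcal B$ or $5$.
\item $\Sigma=\{4\}$ and $klmn=0$.
\item $\Sigma=\emptyset$ and, up to mirror image, one of the following holds:
\[\begin{array}{ll@{\qquad\quad}ll}
\text{(a)}&l+n\le1; &\text{(c)}&(k,l,m,n)=(0,2,1,0);\\
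\text{(b)}&k=0\text{ and }l=m+n; &\text{(d)}&(k,l,m,n)=(0,1,1,1).
\end{array}\]
\end{enumerate}
\end{definition}

A \emph{system} is a set of axiom schemas and rule schemas. It is \emph{sound} for a frame class if its axioms are valid on the class and its rules preserve validity on each model based on a frame in the class. The rules of \SPLKw\ have this property for every class. An \emph{$r$-variable system} is one in which each axiom and each rule contains at most $r$ schematic letters. Every finite system is an $r$-variable system for some $r$.

\begin{theorem}[Classification]\label{main}
For each agent $i$ let $\C_i$ be a class of the form $\C(\Sigma;k,l,m,n)$, with parameters that may depend on $i$. Let $\C$ be the class of frames whose $i$-th relation lies in $\C_i$ for every $i$.
\begin{enumerate}
\item If every $\C_i$ is tame, then \SPLKw\ extended with finitely many explicitly given axiom schemas is sound and strongly complete for $\C$. For an agent whose $\Sigma$ contains $\mathcal T$, $\mathcal B$ or $5$, any finite number of Lemmon--Scott conditions may be imposed.
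\item If some $\C_i$ is not tame, then for no $r$ is there an $r$-variable system that is sound and complete for $\C$.
\end{enumerate}
\end{theorem}

The seven classes of \cite{FWD13} are obtained from the trivial condition $\G(0,0,0,0)$.

\section{Canonical frames and covers}\label{sec.covers}

\subsection{Witnessed modalities}

An agent's ignorance of some formula makes her ordinary modalities expressible \cite{FWD13,FWD14}. We use this idea in the following form.

\begin{definition}[Witnessed modalities]
$\bd_\chi\phi:=\nabla\chi\land\big(\nabla(\chi\land\phi)\lor\nabla(\neg\chi\land\phi)\big)$ and $\bb_\chi\phi:=\neg\bd_\chi\neg\phi$. We call $\chi$ the \emph{witness}.
\end{definition}

\begin{proposition}\label{wit}
$\bd_\chi\phi$ is true at $s$ iff $\nabla\chi$ is true at $s$ and $\phi$ is true at some successor of $s$.
\end{proposition}
\begin{proof}
Each of $\nabla(\chi\land\phi)$ and $\nabla(\neg\chi\land\phi)$ requires a successor satisfying $\phi$. Conversely, let $\nabla\chi$ hold at $s$ and $\phi$ at a successor $t$. One of $\chi\land\phi$ and $\neg\chi\land\phi$ is true at $t$, and it is false at any successor that disagrees with $t$ on $\chi$.
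\end{proof}

In a schema, $\bd^j\phi$ abbreviates $\bd_{\chi_1}\cdots\bd_{\chi_j}\phi$, where every occurrence of the abbreviation uses new schematic letters. The same goes for $\bb^j$. By contrast, $\bd^j_\chi$ repeats one witness.

\subsection{The canonical frame}

Fix a consistent extension of \SPLKw\ by axiom schemas, and let $X$ be the set of its maximal consistent sets. An operator $O$ definable in the language is \emph{normal} if $\neg O\bot$ and $O(\phi\lor\psi)\lra O\phi\lor O\psi$ are theorems. Its dual is $\overline O=\neg O\neg$. Put $sR_Ot$ iff $O\phi\in s$ for all $\phi\in t$. Since replacement of equivalents is available, the standard facts about canonical relations \cite{LS77,BRV01} apply to normal operators $O$ and $O'$:
\begin{itemize}
\item[(C1)] $O\phi\in s$ iff $\phi$ belongs to some member of $R_O(s)$.
\item[(C2)] $OO'$ is normal, and $R_{OO'}$ is $R_O$ followed by $R_{O'}$.
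\item[(C3)] If $\overline O\phi\in s$ implies $O'\phi\in t$ for all $\phi$, then $R_O(s)\cap R_{O'}(t)\ne\emptyset$.
\end{itemize}
For $\G=\G(k,l,m,n)$, let $\G[O]$ be the schema $O^k\overline O{}^{\,l}\phi\to\overline O{}^{\,m}O^n\phi$. From (C1)--(C3) we get the Lemmon--Scott theorem in local form:
\begin{itemize}
\item[(C4)] If $x$ contains all instances of $\G[O]$, then $\G$ holds at $x$ for $R_O$.
\end{itemize}

By Proposition~\ref{wit}, each $\bd_\chi$ is normal. We write $R_\chi$ for its relation.

\begin{definition}[Canonical frame]
The canonical frame of an agent is $(X,R)$, where $R=\bigcup_\chi R_\chi$. A world $s\in X$ is \emph{ignorant} if it contains some $\nabla\chi$, and \emph{opinionated} otherwise.
\end{definition}

\begin{lemma}\label{can}
If $\nabla\chi\in s$ then $R(s)=R_\chi(s)$, and if $s$ is opinionated then $R(s)=\emptyset$. Moreover, $\nabla\phi\in s$ iff $R(s)$ has a member containing $\phi$ and a member containing $\neg\phi$.
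\end{lemma}
\begin{proof}
The formulas $\bd_\chi\top\lra\nabla\chi$ and $\nabla\chi\land\nabla\xi\to(\bd_\chi\phi\lra\bd_\xi\phi)$ are valid, which gives the first sentence. The second follows from (C1) and the validities $\nabla\phi\to\bd_\phi\phi\land\bd_\phi\neg\phi$ and $\bd_\chi\phi\land\bd_\chi\neg\phi\to\nabla\phi$.
\end{proof}

Suppose $xR^jy$, and choose a witness for each step of the path. For these witnesses, $\phi\in y$ implies $\bd^j\phi\in x$, and $\bb^j\phi\in x$ implies $\phi\in y$. This is how schemas containing $\bd^j$ and $\bb^j$ will be instantiated.

\subsection{Covers}

\begin{definition}[Cover]
A \emph{morphism} from a one-relation frame $(W,Q)$ to $(X,R)$ is a map $f:W\to X$ such that $f[Q(s)]=R(f(s))$ whenever $f(s)$ is ignorant, and $f[Q(s)]$ has at most one element whenever $f(s)$ is opinionated. A \emph{cover} is a surjective morphism.
\end{definition}

The canonical frame covers itself. It is also covered, through the identity map, by the serial frame $X^\circ=(X,R^\circ)$ obtained by adding a loop at each opinionated world.

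\begin{lemma}[Truth Lemma]\label{truth}
Let $f:(W,Q)\to(X,R_i)$ be a cover. Treat the variables and the formulas $\Kw_j\psi$ with $j\ne i$ as atoms, true at $s$ iff they belong to $f(s)$, and interpret $\Kw_i$ by $Q$. Then $\phi$ is true at $s$ iff $\phi\in f(s)$. If one map $f$ is a cover for all agents, the same holds with only the variables treated as atoms.
\end{lemma}
\begin{proof}
By induction on $\phi$. Consider $\Kw_i\phi$. If $f(s)$ is ignorant, use Lemma~\ref{can}. If it is opinionated, then $\Kw_i\phi\in f(s)$, and the successors of $s$ agree on $\phi$ because they have the same image.
\end{proof}

\begin{definition}[Adequacy]
A set $A$ of schemas for one agent is \emph{adequate} for a class of one-relation frames if $A$ is valid on the class and, in every consistent extension of \SPLKw\ that contains $A$, the agent's canonical frame has a cover in the class.
\end{definition}

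\begin{proposition}\label{fusion}
Let each $\C_i$ be defined by Lemmon--Scott conditions, and let $A_i$ be adequate for $\C_i$. Then $\SPLKw+\bigcup_iA_i$ is sound and strongly complete for the frames whose $i$-th relation lies in $\C_i$ for every $i$.
\end{proposition}
\begin{proof}
Soundness, and hence consistency, is clear. For each $i$ take a cover of $(X,R_i)$ in $\C_i$. Let $\kappa$ be an infinite cardinal at least as large as all these covers, and replace each cover by $\kappa$ disjoint copies of itself. Now every $x\in X$ has exactly $\kappa$ preimages in each cover. After renaming worlds, all the covers have domain $X\times\kappa$ and all the maps are the first projection. Together they form a frame of the required class. By Lemma~\ref{truth}, every consistent set is satisfiable on it.
\end{proof}

\section{Axiomatization}\label{sec.ax}

By Proposition~\ref{fusion}, it remains to find a finite adequate set for each tame class.

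\subsection{The basic schemas}

\begin{definition}[Axiom schemas]
\[\begin{array}{|l|l|}
\hline
\text{Name}&\text{Schema}\\\hline
\ax{Path}_{k,m}\ \ (m\ge1)&\bd^{m-1}\bd_\chi\phi\to\bb^k\bd_\chi\phi\\
\ax{Ret}_k&\phi\to\bb^k(\nabla\chi\to\bd_\chi\phi)\\
\ax{End}_c&\neg\bd^c\top\\
\ax{Lay}_{k,j}&\bd^k\top\to\ax{Path}_{j,j+1}\\
\ax{Den}&\bd_\xi(\theta\land\phi)\to\bd_\xi\bd_\theta\phi,\quad\text{where }\theta=\nabla\chi\land\bb_\chi\psi\land\neg\psi\\
\ax{Com}&\nabla\chi\land\bb_\chi\phi\to\bb_\chi(\nabla\xi\to\bd_\xi\phi)\\
\ax{Clu}_k&\nabla\chi\land\phi\to\bb^k\bd_\chi\phi\\
\ax{Pad}_{m,l}&\bd_\chi^m(\nabla\chi\land\phi)\to\bd_\chi^l\phi\\\hline
\end{array}\]
\end{definition}

The main difficulty in choosing such schemas is that the conclusion needs a witness. In $\ax{Path}$ the witness is carried over from the premise, and in $\ax{Ret}$ it is assumed. In $\ax{Den}$ the formula $\theta$, which describes an irreflexive world, serves as its own witness.

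\begin{proposition}\label{basic}\
\begin{enumerate}
\item $\ax{Path}_{k,m}$ is true at every world at which $\Pc(k,m)$ holds. If $x\in X$ contains all its instances, then $\Pc(k,m)$ holds at $x$ in $(X,R)$.
\item $\ax{Ret}_k$ is valid on $\Pc(k,0)$-frames. If it is an axiom, $xR^ky$ in $X$, and $y$ is ignorant, then $yRx$.
\item Let $c=\max(k,m)\ge1$. Then $\ax{End}_c$ is valid on $\Ec(k,m)$-frames. If it is an axiom, $(X,R)$ satisfies $\Ec(k,m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If the premise is true at $x$, some $z'\in R^{m-1}(x)$ satisfies $\bd_\chi\phi$. Every $y\in R^k(x)$ sees all successors of $z'$, so it satisfies $\bd_\chi\phi$ too. In $X$, let $xR^ky$ and $xR^{m-1}z'R_\chi z$. For $\phi\in z$ we have $\bd_\chi\phi\in z'$, so $\bd_\chi\phi\in y$ by the schema. Hence $yR_\chi z$.

2. Validity follows from Proposition~\ref{wit}. In $X$, take $\nabla\chi\in y$. The schema gives $\bd_\chi\phi\in y$ for all $\phi\in x$, so $yR_\chi x$.

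3. Say $c=m$. If $\bd^m\top$ is true at $x$, then $R^m(x)$ has at least two elements and $R^k(x)$ is non-empty, contrary to $\Ec(k,m)$. In $X$ the schema excludes paths of length $c$, so the condition holds vacuously.
\end{proof}

\subsection{Reflexive, Euclidean and symmetric frames}

Throughout this subsection, $\Gamma$ is a finite set of Lemmon--Scott conditions. The reflexive case is the classical one \cite{MR66}, and we include it for completeness.

\begin{theorem}\label{refl}
Let $O\phi=\phi\lor\nabla\phi$. Then $\ax{Ret}_0$ and the schemas $\G[O]$ for $\G\in\Gamma$ are adequate for the reflexive frames satisfying $\Gamma$.
\end{theorem}
\begin{proof}
On reflexive frames $O$ means $\Diamond$, which gives validity. By $\ax{Ret}_0$ the cover $X^\circ$ is reflexive. So by Lemma~\ref{truth}, $O\phi\in s$ iff $\phi$ belongs to some member of $R^\circ(s)$. It follows that $O$ is normal. If $\nabla\chi\in s$, then $O\phi\in s$ iff $\bd_\chi\phi\in s$. If $s$ is opinionated, then $O\phi\in s$ iff $\phi\in s$. Thus $R_O=R^\circ$, and (C4) shows that $X^\circ$ satisfies $\Gamma$.
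\end{proof}

\begin{theorem}\label{eucl}
$\ax{Path}_{1,1}$ and the schemas $\nabla\chi\to\G[\bd_\chi]$ for $\G\in\Gamma$ are adequate for the Euclidean frames satisfying $\Gamma$.
\end{theorem}
\begin{proof}
In a Euclidean frame, $xRy$ implies $R(x)\subseteq R(y)$. So if $\nabla\chi$ is true at $x$, then it is true at all worlds reachable from $x$, and $\bd_\chi$ means $\Diamond$ there. This gives validity.

The canonical frame is Euclidean by Proposition~\ref{basic}. If $\nabla\chi\in x$, then by Lemma~\ref{can} all worlds reachable from $x$ contain $\nabla\chi$. On these worlds $R^\circ$, $R$ and $R_\chi$ agree, so in $X^\circ$ Euclideanness holds at $x$, and $\Gamma$ holds at $x$ by (C4). An opinionated world sees only itself in $X^\circ$, so every Lemmon--Scott condition holds there.
\end{proof}

Symmetric frames need more work, since a world without ignorance has a hidden successor that depends on how the world was reached. We first eliminate $\Box$ at worlds with a witness.

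\begin{lemma}\label{trans}
From any formula $\beta$ of basic modal logic one can compute a knowing whether formula $\beta^{[\chi]}$ such that $\nabla\chi\to(\beta\lra\beta^{[\chi]})$ is valid on symmetric frames.
\end{lemma}
\begin{proof}
A \emph{type} of $\beta$ is a set $\sigma$ of subformulas of $\beta$. Let $\hat\sigma$ be the conjunction of its members and of the negations of the other subformulas. We define translations $\beta^\tau$, for sets $\tau$ of modal formulas, and $\beta^{[\chi]}$. Both fix the variables and commute with the Boolean connectives, and
\[(\Box\beta)^\tau=\begin{cases}\bigvee_\sigma(\hat\sigma^\tau\land\Kw\,\beta^\sigma)&\text{if }\beta\in\tau,\\ \bot&\text{otherwise,}\end{cases}
\qquad
(\Box\beta)^{[\chi]}=\bigvee_\sigma(\hat\sigma^{[\chi]}\land\bb_\chi\beta^\sigma),\]
where $\sigma$ ranges over the types of $\beta$.

Let $xRy$ in a symmetric model, and suppose that a subformula of $\beta$ lies in $\tau$ iff it is true at $x$. We show by induction on $\beta$ that $\beta\lra\beta^\tau$ is true at $y$. Consider the step for $\Box\beta$. If $\beta\notin\tau$, then $\Box\beta$ is false at $y$, since $yRx$. If $\beta\in\tau$, then for the same reason $\Box\beta$ and $\Kw\beta$ agree at $y$. By induction, $\hat\sigma^\tau$ is true at $y$ for exactly one $\sigma$, the set of subformulas of $\beta$ true at $y$. By induction again, $\beta$ and $\beta^\sigma$ agree at all successors of $y$. This completes the step.

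The lemma follows by a second induction. At a world satisfying $\nabla\chi$, the conjunct $\hat\sigma^{[\chi]}$ selects the true type $\sigma$. The formulas $\beta$ and $\beta^\sigma$ then agree at all successors, and $\bb_\chi$ means $\Box$.
\end{proof}

On symmetric frames, $\G(k,l,m,n)$ says that $R^a\subseteq R^b$, where $a=k+m$ and $b=l+n$. Put
\[\alpha(p,q):=\Diamond^a(p\land\Box q)\to\Diamond^b(p\land\Box q).\]
Let $\ax{Sym}_{\G}$ be the schema $\nabla\chi\to(\alpha\land\Box\alpha)^{[\chi]}$, with $p$ and $q$ read as schematic letters.

\begin{theorem}\label{sym}
$\ax{Ret}_1$ and the schemas $\ax{Sym}_\G$ for $\G\in\Gamma$ are adequate for the symmetric frames satisfying $\Gamma$.
\end{theorem}
\begin{proof}
Validity follows from Proposition~\ref{basic} and Lemma~\ref{trans}. For the cover, add to $X$ a new world $(x,d)$, called a \emph{leaf}, whenever $xRd$ and $d$ is opinionated. Let $Q$ consist of the $R$-edges between ignorant worlds, edges in both directions between $x$ and each leaf $(x,d)$, and a loop at each opinionated $d\in X$. Let $f(x,d)=d$, and let $f$ be the identity on $X$. This is a cover, and it is symmetric by $\ax{Ret}_1$. We evaluate formulas on it as in Lemma~\ref{truth}.

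The isolated loops satisfy $\Gamma$. Let $U$ be the rest of the cover, consisting of the ignorant worlds and the leaves. Fix $\G\in\Gamma$ with $a,b,\alpha$ as above. By $\ax{Sym}_\G$ and Lemma~\ref{trans}, ignorant worlds satisfy $\alpha(\phi,\psi)$ and $\Box\alpha(\phi,\psi)$ for all knowing whether formulas $\phi,\psi$. So $\alpha(\phi,\psi)$ is true throughout $U$.

\medskip\noindent\emph{Claim.} If $s\in U$, $t$ is ignorant, and $s\vDash\Diamond^j\phi$ for all $\phi\in t$, then $sQ^jt$.

\medskip
We use induction on $j$. If $j=0$, then $f(s)=t$, so $s=t$. Let $j=1$. If $s$ is a leaf $(x,d)$, its only successor is $x$, so $x=t$. Otherwise some $\nabla\chi$ lies in $s$, and $\bd_\chi\phi\in s$ for all $\phi\in t$, so $sQt$.

Let $j\ge2$. If $s\vDash\Diamond^{j-2}\phi$ for all $\phi\in t$, then $sQ^{j-2}t$ by induction, and we lengthen the path by going to a neighbour of $t$ and back. Otherwise fix $\chi\in t$ with $s\nvDash\Diamond^{j-2}\chi$. For each $\phi\in t$ there is a path $sQ^{j-2}u\,Q\,v\,Q\,v'$ with $v'\vDash\phi\land\chi$. Here $u\nvDash\chi$ and $vQu$, so $v\vDash\bd_\chi\phi$. Since $t$ is closed under conjunction, every finite part of
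\[\{\bd_\chi\phi\mid\phi\in t\}\cup\{\xi\mid\xi\text{ is true throughout }Q^{j-1}(s)\}\]
is true at some world. Hence this set extends to some $t'\in X$. The first part makes $t'$ ignorant with $t'Qt$. The second part ensures that $s\vDash\Diamond^{j-1}\xi$ for all $\xi\in t'$. By induction $sQ^{j-1}t'$, which proves the claim.

\medskip
Now let $sQ^at$ in $U$. We need $sQ^bt$. If $t$ is ignorant, use $\alpha(\phi,\top)$ for $\phi\in t$ and the claim. If $t=(x,d)$, then $s\vDash\Diamond^b(\phi\land\Box\psi)$ for all $\phi\in d$ and $\psi\in x$. For $b=0$ this says that $f(s)=d$, so that $s$ is a leaf, and that its successor is $x$. Thus $s=t$. For $b\ge1$, symmetry gives $s\vDash\Diamond^{b-1}\psi$ for all $\psi\in x$. By the claim, $sQ^{b-1}x$, and $xQt$.
\end{proof}

\subsection{A single condition}

We start with the conditions $\Pc(k,0)$, which close every path of length $k$ into a cycle.

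\begin{lemma}\label{layers}
Let a frame satisfy $\Pc(k,0)$ with $k\ge2$, and let $R^k(x)\neq\emptyset$. Then $\Pc(j,j+1)$ holds at $x$ for every $j$.
\end{lemma}
\begin{proof}
Call $(x_0,\dots,x_k)$ a \emph{cycle} if $x_0Rx_1R\cdots Rx_kRx_0$. If $x_0Ry$, then $x_2,\dots,x_k,x_0,y$ is a path of length $k$, so $yRx_2$. Thus in a cycle we may replace any entry by another successor of the preceding entry. As $x$ lies on a cycle, so does every world $s$ reachable from $x$.

Suppose $sRyRz$ and $sRy'$. Three replacements give cycles beginning with $(s,y)$, with $(s,y,z)$ and with $(s,y',z)$. So $y'Rz$, and all worlds in $R(s)$ have the same successors. By induction on $j$, all worlds in $R^j(x)$ have the same successors, which is the assertion.
\end{proof}

\begin{proposition}\label{cyc}
For $k\ge2$, the schemas $\ax{Ret}_k$ and $\ax{Lay}_{k,j}$ with $1\le j\le k+1$ are adequate for $\Pc(k,0)$.
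\end{proposition}
\begin{proof}
Validity follows from Proposition~\ref{basic} and Lemma~\ref{layers}. For each $x\in X$ we find a morphism from a $\Pc(k,0)$-frame whose image contains $x$. The disjoint union of these is a cover.

If $R^k(x)=\emptyset$, take the subframe generated by $x$, which has no path of length $k$. Otherwise put $L_j=R^j(x)$. By $\ax{Lay}$ and Proposition~\ref{basic}, we have $R(y)=L_{j+1}$ for all $y\in L_j$ and $j\le k+1$. If $L_{k+1}\ne\emptyset$, the worlds of $L_k$ are ignorant, so $x\in L_{k+1}$ by $\ax{Ret}_k$. Put $L=L_{k+1}$ in this case and $L=\{x\}$ otherwise. In both cases $x\in L$, and every world of $L$ has successor set $R(x)=L_1$.

Arrange disjoint copies of $L,L_1,\dots,L_k$ in a circle, and let each world see exactly the next layer. This frame satisfies $\Pc(k,0)$. The natural map to $X$ respects successor sets, except on $L_k$ when $L_{k+1}=\emptyset$. In that case the worlds of $L_k$ are opinionated and their copies have one successor. So the map is a morphism.
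\end{proof}

\begin{proposition}\label{den}
$\ax{Den}$ is adequate for $\G(0,2,1,0)$, and $\ax{Com}$ is adequate for $\G(0,1,1,1)$.
\end{proposition}
\begin{proof}
In a dense model, let $x\vDash\nabla\xi$, $xRz$ and $z\vDash\theta\land\phi$. Choose $y$ with $xRyRz$, and then $y'$ with $yRy'Rz$. Since $\psi$ is false at $z$, the formula $\theta$ is false at $y'$. Hence $y\vDash\bd_\theta\phi$, and $\ax{Den}$ is valid.

To see that $X^\circ$ is dense, let $xR^\circ z$. If $zR^\circ z$, then $z$ is an intermediate world. Otherwise $z$ is ignorant and not $R$-reflexive, so it contains $\theta$ for some $\chi$ and $\psi$. Let $xR_\xi z$. By $\ax{Den}$, we have $\bd_\xi\bd_\theta\phi\in x$ for all $\phi\in z$. So $xR^2z$ by (C2).

The second condition says that $x$ and $z$ have a common successor whenever $xRz$. This makes $\ax{Com}$ valid. In $X^\circ$, if $z$ is opinionated, then $z$ itself is a common successor. Otherwise take $\nabla\chi\in x$ and $\nabla\xi\in z$. By $\ax{Com}$, $\bb_\chi\phi\in x$ implies $\bd_\xi\phi\in z$, and (C3) applies.
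\end{proof}

\begin{theorem}\label{posK}
Every tame class $\C(\emptyset;k,l,m,n)$ has a finite adequate set.
\end{theorem}
\begin{proof}
We follow Definition~\ref{tame}(3). In case (a), the condition is some $\Ec(k,m)$ or $\Pc(k,m)$, up to mirror image. The condition $\Ec(0,0)$ is trivial. For the other $\Ec(k,m)$, and for $\Pc(k,m)$ with $m\ge1$, Proposition~\ref{basic} gives a schema for which the canonical frame itself is the cover. For $\Pc(k,0)$, use Theorem~\ref{refl} if $k=0$, Theorem~\ref{sym} if $k=1$, and Proposition~\ref{cyc} if $k\ge2$.

In case (b), $z\in R^m(x)$ implies $R^n(z)\subseteq R^l(x)$, so every serial frame satisfies the condition. The empty set is therefore adequate, with cover $X^\circ$. Cases (c) and (d) are Proposition~\ref{den}.
\end{proof}

\subsection{Transitive frames}

\begin{theorem}\label{pos4}
If $klmn=0$, then $\C(\{4\};k,l,m,n)$ has a finite adequate set.
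\end{theorem}
\begin{proof}
We include $\ax{Path}_{0,2}$, which makes $(X,R)$ and $X^\circ$ transitive. Recall that transitivity gives $R^j\subseteq R^h$ for $j\ge h\ge1$. Up to mirror image, one of the following four cases applies.

\emph{Case 1: $k=0$ and $l,n\ge1$.} In a serial transitive frame, if $z\in R^m(x)$, then any member of $R^{l+n}(z)$ lies in $R^l(x)\cap R^n(z)$. So $X^\circ$ satisfies the condition without further axioms.

\emph{Case 2: $n=0$ and $l\le1$.} The condition $\Ec(0,0)$ is trivial. For the other $\Ec(k,m)$, and for $\Pc(k,m)$ with $m\ge1$, add the schema of Proposition~\ref{basic} and use $(X,R)$. The condition $\Pc(0,0)$ falls under Theorem~\ref{refl}. For $\Pc(k,0)$ with $k\ge1$, add $\ax{Clu}_k$. It is valid because each $y\in R^k(x)$ sees $x$, and hence all successors of $x$. If $xR^ky$ in $X$, then some $\nabla\chi$ lies in $x$, and $\ax{Clu}_k$ gives $yR_\chi x$. So $(X,R)$ is the required cover.

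\emph{Case 3: $n=0$, $l\ge2$, and $k\ge1$ or $m=0$.} Here the condition is equivalent to $\Pc(k,m)$ on transitive frames, so Case 2 applies. It implies $\Pc(k,m)$ because $R^l\subseteq R$. Conversely, assume $\Pc(k,m)$, $y\in R^k(x)$ and $z\in R^m(x)$. Then $yRz$, and it suffices to show that $y$ or $z$ is reflexive. If $m=0$, then $z=x$ and $xR^kyRx$, so $zRz$. If $1\le k\le m$, then $z\in R^k(x)$, so $zRz$. If $1\le m<k$, then $y\in R^m(x)$, so $yRy$.

\emph{Case 4: $k=n=0$, $l\ge2$ and $m\ge1$.} The condition is $R^m\subseteq R^l$, which is automatic if $l\le m$. For $m<l$, add $\ax{Pad}_{m,l}$. In a transitive model, if $\nabla\chi$ is true at the end of a path, then it is true all along the path. This gives validity, and by Lemma~\ref{can} the same observation applies in $X$. Suppose that $x$ reaches $z$ in $m$ steps in $X^\circ$. If $z$ is opinionated, its loop lengthens the path to $l$ steps. Otherwise take $\nabla\chi\in z$. The path is an $R_\chi$-path, so $\ax{Pad}_{m,l}$ gives $\bd_\chi^l\phi\in x$ for all $\phi\in z$. Hence $xR^lz$ by (C2).
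\end{proof}

\section{Non-finite axiomatizability}\label{sec.neg}

\subsection{Repairing a frame}

\begin{definition}[Elusive class]
A class $\mathcal D$ of one-relation frames is \emph{elusive} if for every $r$ there is a frame $(W,R)$ such that:
\begin{enumerate}
\item[(i)] some knowing whether formula is valid on $\mathcal D$ but not on $(W,R)$;
\item[(ii)] for every valuation $V$ there is a frame $(W,R')\in\mathcal D$ such that each world satisfies the same formulas in $p_1,\dots,p_r$ in $(W,R,V)$ and in $(W,R',V)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{elusive}
In the setting of Theorem~\ref{main}, if some $\C_i$ is elusive, then no $r$-variable system is sound and complete for $\C$.
\end{proposition}
\begin{proof}
Consider a sound $r$-variable system, and take $(W,R)$ for this $r$. Give every agent $j\neq i$ the identity relation. Then all formulas $\Kw_j\phi$ are true, so (ii) holds for the full language, and the repaired frames lie in $\C$.

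Fix a model $M$ on this frame and an instance of an axiom or rule, whose schematic letters we take to be $p_1,\dots,p_r$. Let $V(p_h)$ be the truth set in $M$ of the formula substituted for $p_h$. A formula of the instance is true at a world of $M$ iff the corresponding formula of the schema is true there in $(W,R,V)$, iff it is true there in $(W,R',V)$. By soundness, the axioms are therefore valid on $M$ and the rules preserve validity on $M$. So all theorems are valid on our frame, and by (i) the system is incomplete.
\end{proof}

From now on, given $r$, let $H$ be a set of $2^r+3$ worlds. Under any valuation, two distinct worlds $g,h\in H$ agree on $p_1,\dots,p_r$. In all our frames the worlds of $H$ have the same successors, so $g$ and $h$ agree on all formulas in these variables.

\subsection{Conditions with $\max(l,n)\ge2$}

Let $D$ be the set of two-element subsets of $H$. We regard each $e\in D$ as a world that sees exactly its two elements. To \emph{redirect $e$ to $u$} is to make $u$ its only successor.

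\begin{lemma}\label{redirect}
Let $\G=\G(k,l,m,n)$. Suppose that for every $r$ there is a finite frame containing $H$ and $D$ as above, in which every world has at least two successors and $\G$ fails. Suppose that for every $e\in D$, redirecting $e$ to a suitable world makes $\G$ true. Then the class of $\G$-frames is elusive.
\end{lemma}
\begin{proof}
For (ii), redirect $e=\{g,h\}$, where $g$ and $h$ agree on $p_1,\dots,p_r$. For $\phi$ in these variables, $\Kw\phi$ is true at $e$ both before and after the change. No other world changes its successors, so by induction all such formulas keep their truth values.

For (i), take a variable $q_s$ for each world $s$ of the frame, and put $\nu=\bigvee_s\nabla q_s$ and $O\phi=\bigvee_s\bd_{q_s}\phi$. Wherever $\nu$ is true, $O$ means $\Diamond$. With $c=k+l+m+n$, consider
\[\bigwedge_{j\le c}\overline O{}^{\,j}\nu\ \to\ \big(O^k\overline O{}^{\,l}p\to\overline O{}^{\,m}O^np\big).\]
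If the antecedent is true at $x$, then by induction $\nu$ is true on $R^j(x)$ for all $j\le c$. The consequent then means $\Diamond^k\Box^lp\to\Box^m\Diamond^np$. So the formula is valid on $\G$-frames. On our frame, make $q_s$ true at $s$ only. Then $\nu$ is true everywhere, since every world has two successors. If $x,y,z$ violate $\G$, making $p$ true exactly on $R^l(y)$ falsifies the formula at $x$.
\end{proof}

A \emph{ladder of length $t\ge1$ from $y$ to a set $Y$} consists of disjoint layers $Y_0=\{y\}$, $Y_1,\dots,Y_t=Y$. The intermediate layers have two new worlds each, and for $j<t$ each world of $Y_j$ sees exactly $Y_{j+1}$. In the three constructions below, $W$ is the set of all worlds mentioned and $R'$ is the relation after redirection. A world that sees all of $W$ is called \emph{full}. Full worlds are reflexive, so if $s$ reaches a full world in at most $l-1$ steps, then it reaches every world in exactly $l$ steps.

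\begin{proposition}\label{negA}
Let $l\ge2$ and $l\ge n$. The class of $\G(k,l,m,n)$-frames is elusive in each of these cases:
\begin{enumerate}
\item $k,m\ge1$;
\item $k=0$, $m\ge l$ and $(m,n)\ne(l,0)$;
\item $m=0$ and $k\ge\max(n,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take new worlds $y,a,u$ and a ladder of length $l-1$ from $y$ to $D\cup\{a\}$. If $n\ge1$, put $M=\{u,y\}$ and add a ladder of length $n$ from a new world $z$ to $M$. If $n=0$, put $M=\{u\}$ and $z=u$. Let the worlds of $H\cup\{u\}$ be full, and let $a$ see $W\setminus M$. Then
\[R^l(y)=W\setminus M,\qquad R^n(z)=M,\]
while $R^j(y)=W$ for $j>l$ and $R^j(z)=W$ for $j>n$. So the condition fails as soon as some $x$ has $y\in R^k(x)$ and $z\in R^m(x)$. In case 1 take $x=u$. In case 2 take $x=y$, noting that $z\notin M$ when $n\ge1$. In case 3 take $x=z$, noting that $y\in M$ when $n\ge1$.

Redirect any $e\in D$ to $u$. We show that $R'^l(s)\cap R'^n(t)\ne\emptyset$ for \emph{all} $s$ and $t$. Every world reaches a full world in at most $l-1$ steps, except $y$, and except $z$ when $n=l$. For the non-exceptional $s$ we have $R'^l(s)=W$, which suffices because $R'$ is serial.

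For $s=y$ we have $R'^l(y)\supseteq(W\setminus M)\cup\{u\}$. If $n=0$, this is $W$. If $n\ge1$, it contains every world other than $y$, and $R'^n(t)$ contains such a world because every world has a successor other than $y$. Finally let $s=z$ and $n=l$. By what has been shown, $u\in R'^l(t)$ for every $t$, including $t=z$. Now apply Lemma~\ref{redirect}.
\end{proof}

\begin{proposition}\label{negB}
If $m<l$, $l\ge2$ and $(m,l)\neq(1,2)$, then the class of frames with $R^m\subseteq R^l$, that is, of $\G(0,l,m,0)$-frames, is elusive.
\end{proposition}
\begin{proof}
Take a ladder of length $l-1$ from $y$ to $D\cup\{a\}$, and choose $z\in Y_m\setminus D$. Let the worlds of $H$ be full, and let $a$ see $W\setminus\{z\}$. Then $z\in R^m(y)$ but $R^l(y)=W\setminus\{z\}$, so the condition fails.

Redirect any $e\in D$ to $z$. Then $R'^l(y)=W$. Every world other than $y$ and $e$ reaches $H$ in at most $l-1$ steps. It remains to check the condition at $e$, where $R'^l(e)=R'^{\,l-1}(z)$.
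\begin{itemize}
\item If $m\ge2$, then $z$ reaches $H$ in $l-m\le l-2$ steps, so this set is $W$.
\item If $m=1$, then $l\ge3$, so $R'^{\,l-2}(z)=D\cup\{a\}$. The worlds $a$ and $e$ together see $W$.
\item If $m=0$, then $z=y$, so the set is $D\cup\{a\}$, which contains $e$.
\end{itemize}
Thus $R'^m\subseteq R'^l$, and Lemma~\ref{redirect} applies.
\end{proof}

\begin{proposition}\label{negC}
If $m<l$, $n\ge1$ and $l\ne m+n$, then the class of $\G(0,l,m,n)$-frames is elusive.
\end{proposition}
\begin{proof}
Put $t=\min(l,m+n)$, so that $t>m$. Take a ladder of length $t$ from $y$ to $D$, and let every world of $H$ see exactly $H$. For $z\in Y_m$, one of $R^l(y)$ and $R^n(z)$ is $D$ and the other is $H$. So the condition fails at $y$.

Redirect any $e\in D$ to itself, and let $z'\in R'^m(x')$. No path of length $m$ ends in a layer $Y_j$ with $j<m$. So $z'$ lies in $H$ or in a layer $Y_j$ with $j\ge m$. It therefore reaches a reflexive world $u\in H\cup\{e\}$ in at most $t-m=\min(l-m,n)$ steps. Hence $u\in R'^n(z')$ and $u\in R'^{\,l-m}(z')\subseteq R'^l(x')$. Apply Lemma~\ref{redirect}.
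\end{proof}

\subsection{Confluence}

The remaining cases have a different cause. A single hidden successor may have to be shared by arbitrarily many worlds.

\begin{proposition}\label{negD}
The following classes are elusive:
\begin{enumerate}
\item the $\G(k,1,m,1)$-frames, if $k+m\ge2$;
\item the transitive $\G(k,l,m,n)$-frames, if $k,l,m,n\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For each $f\in H$ take a world $a_f$ that sees exactly $H\setminus\{f\}$, and take one more world $d$. For item 1, let the worlds of $H$ be full and let $d$ see nothing. For item 2, let $d$ be full and let the worlds of $H$ see nothing.

\emph{Clause (ii).} Let distinct $g,h\in H$ agree on $p_1,\dots,p_r$, and put $R'=R\cup(W\times\{h\})$. A world with an $R$-successor already sees $g$ or $h$, so it gains no new truth value among its successors. Every other world has exactly one $R'$-successor. By induction, all formulas in $p_1,\dots,p_r$ keep their truth values. Since every world now sees $h$, every condition with $l,n\ge1$ holds. In item 2, $R'$ is also transitive.

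\emph{Clause (i).} Take variables $w$ and $q_f$ for $f\in H$, and put
\[\alpha_f=\nabla w\land\bb_w\Big(\neg q_f\land\bigvee_{f'\in H}q_{f'}\Big),\qquad\delta=\bigwedge_{f\in H}\Kw\,q_f .\]
Suppose that in some model we have worlds $t_f\vDash\alpha_f$ for all $f\in H$. Then:
\begin{itemize}
\item[$(\ast)$] the $t_f$ have no common successor, and no world satisfying $\delta$ shares a successor with each of them.
\end{itemize}
Indeed, in either situation there would be successors $u_f$ of $t_f$ that all agree on the variables $q_{f'}$. Some $q_{f'}$ would be true at all of them, but it is false at $u_{f'}$.

On our frames, make $q_f$ true at $f$ only, and make $w$ true at exactly two worlds of $H$. As $|H|\ge4$, the formula $\nabla w$ is true at every world that has a successor, and $a_f\vDash\alpha_f$. In item 1, also $d\vDash\delta$. Up to mirror image there are three cases.

\emph{Item 1 with $k,m\ge1$.} The formula $\bd_w^k\delta\land\bigwedge_f\bd_w^m\alpha_f$ is true at the worlds of $H$. By $(\ast)$ it is unsatisfiable on the class.

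\emph{Item 1 with $k=0$ and $m\ge2$.} The formula $\bd_w^m\delta\land\bb_w\bigwedge_f\bd_w^{m-1}\alpha_f$ is true at each $a_f$. Suppose it were true at a world $x$ of a $\G(0,1,m,1)$-frame. Then $x\vDash\nabla w$, and some $d'\in R^m(x)$ satisfies $\delta$. The worlds $x$ and $d'$ have a common successor, which satisfies every $\bd_w^{m-1}\alpha_f$. So there are $t_f\in R^m(d')$ with $t_f\vDash\alpha_f$. The condition at $d'$ now contradicts $(\ast)$.

\emph{Item 2.} With $c=\max(k,m)$, the formula $\bigwedge_f\bd_w^c\alpha_f$ is true at $d$. In a frame of the class, $R^c(x)$ is closed under $R$ and contained in $R^k(x)\cap R^m(x)$. Since $R^l,R^n\subseteq R$, any two of its worlds have a common successor. By transitivity, so do any finitely many. By $(\ast)$ the formula is unsatisfiable on the class.

In each case the negation of the formula proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
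Part 1 follows from Proposition~\ref{fusion} and Theorems~\ref{refl}, \ref{eucl}, \ref{sym}, \ref{posK} and~\ref{pos4}. When applying the first three theorems, put the other members of $\Sigma$ into $\Gamma$.

For part 2, by Proposition~\ref{elusive} it suffices to show that every class that is not tame is elusive. For $\Sigma=\{4\}$ this is Proposition~\ref{negD}(2). Let $\Sigma=\emptyset$. Since (a) of Definition~\ref{tame} fails, $l+n\ge2$. If $l=n=1$, then $k+m\ge2$ because (b) and (d) fail, and Proposition~\ref{negD}(1) applies. Otherwise we may assume, by taking the mirror image, that $l\ge2$ and $l\ge n$.
\begin{itemize}
\item If $k,m\ge1$, use Proposition~\ref{negA}(1).
\item If $k=0$, then $l\ne m+n$ because (b) fails. For $m\ge l$, use Proposition~\ref{negA}(2). For $m<l$ and $n\ge1$, use Proposition~\ref{negC}. For $m<l$ and $n=0$, use Proposition~\ref{negB}, which applies because (c) fails.
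\item Let $k\ge1$ and $m=0$. For $k\ge n$, use Proposition~\ref{negA}(3). For $k<n$, the mirror image $\G(0,n,k,l)$ falls under Proposition~\ref{negC}, since $n\le l<k+l$.\qedhere
\end{itemize}
\end{proof}

\section{Comparison with the literature}\label{sec.lit}

Theorem~\ref{main}(1) provides axiomatizations for all the classes of \cite{FWD13}, for the combinations of seriality, transitivity and Euclideanness in \cite{Kuh95,Zol99}, and for the symmetric frames of \cite{FWD14,FWD15,Fan19}. Those cases are not new, and we rely on the completeness of \SPLKw\ for all frames. The reflexive case follows from the definability of necessity \cite{MR66,Cre88}. Our contribution is the classification of the whole four-parameter family over each of these selections of properties, and we know of no earlier result of this kind for knowing whether.

The calculi of \cite{SWZ26} cover all finite sets of generalized path conditions, for one agent. These include our conditions $\Pc(k,m)$, and they also allow paths that change direction several times, which we do not treat. Such conditions only assert edges between given worlds, whereas conditions like density and confluence require an intermediate or common world to exist. For each $\Pc(k,m)$, Theorem~\ref{posK} supplies a finite Hilbert system without labels. Ding and Yang \cite{DY26} develop a general approach to axiomatizing bundled modalities, a family that includes knowing whether. The strategy of building a canonical model and then transforming it is standard, and is made systematic there.

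Several of our tools are borrowed. The operators $\bd_\chi$ are a version of the almost-definability of necessity \cite{FWD13,FWD14}, and are related to Pizzi's use of a contingent constant \cite{Piz07}. Adding loops at dead ends is a familiar way to obtain seriality in this setting. Copying dead ends to obtain symmetry comes from \cite{FWD14,FWD15}; the translation of Lemma~\ref{trans} and the claim in Theorem~\ref{sym} are what let us impose further conditions on that construction. Proposition~\ref{fusion} uses a cardinality argument of the kind known from fusions of modal logics \cite{Tho80}. Refuting finite axiomatizability with frames that a few variables cannot distinguish from good ones is a classical method, used for instance in \cite{MSS79}.

\section{Conclusions and further research}

Our results are as follows.
\begin{itemize}
\item Over reflexive, symmetric or Euclidean frames, every finite set of Lemmon--Scott conditions has a finitely axiomatizable logic of knowing whether.
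\item Over transitive frames and over all frames, we determined exactly which single conditions have such a logic. The others need infinitely many variables.
\item The finite systems are strongly complete, and can be combined freely for finitely many agents.
\end{itemize}

\noindent Some questions remain.
\begin{itemize}
\item Over all frames and over transitive frames we have not classified sets of several conditions. A first step is to add seriality. Our repaired frames are all serial, so the negative results persist, but some of our covers are not.
\item We have not considered conditions that link the relations of different agents.
\item Theorem~\ref{main}(2) concerns rules that preserve validity on models. It does not exclude finite systems with merely admissible rules, or with rules that require fresh variables.
\end{itemize}

\end{document}
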